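# Convergence of $\ell_0$ Sparsifying Transform Learning: A Counterexample and a Short Proof of a Sharp Corrected Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Square sparsifying transforms can be learned by alternating between thresholding and a closed-form transform update. The main theorem of Ravishankar and Bresler on this algorithm asserts that every accumulation point is a local minimizer of the objective. We show that this clause is false, already for four signals in $\mathbb R^3$ and the identity initialization. The theorem therefore cannot be proved as stated. We give a short, self-contained proof of all its other clauses. We also prove the false clause with one change: the radius allowed for perturbations of the transform may depend on the perturbation of the sparse code. The constants we obtain are optimal. The proof rests on a single algebraic identity, and it also covers the sparsity-penalized problem.

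## I. Introduction

The sparsifying transform model describes a signal $y\in\mathbb R^n$ by requiring $Wy$ to be close to a sparse vector. Its attraction is that sparse coding reduces to thresholding. To adapt a square transform $W$ to the columns $Y_i$ of a training matrix $Y\in\mathbb R^{n\times N}$, Ravishankar and Bresler [1], [2] posed the problem

$$
(\mathrm{P0})\quad \min_{W,X}\ \|WY-X\|_F^2+\lambda v(W)\quad\text{s.t.}\quad \|X_i\|_0\le s\ \ \forall i,
$$

where $v(W)=\xi\|W\|_F^2-\log|\det W|$ and $\lambda,\xi>0$. Theorem 1 of [1] states that, from any initialization, all accumulation points of exact alternating minimization are local minimizers. Its proof uses ten lemmas.

The companion paper [3] states a related local optimality property for blind compressed sensing, which we do not examine here. For unitary transforms, local linear convergence under a generative model is established in [4]. The general theory of two-block minimization [5]–[7] gives stationarity, or optimality in each block separately, but not joint local optimality. Saddle avoidance from random initializations is known for smooth objectives under additional hypotheses [8]. We know of no earlier report that the local optimality clause of [1] fails.

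This paper makes the following contributions.

- We disprove the local optimality clauses of Theorems 1 and 2 of [1].
- We prove all the remaining clauses, together with a sharp replacement for the false ones. The proof needs no limits of singular value decompositions, no case analysis of thresholding ties, and no Hessians.
- We give a second-order test for when the original conclusion does hold.

No result of [1] is assumed. The closed-form update and the support arguments in Step 3 of Appendix A and in Appendix B are due to [1], and are reproved here. Steps 1 and 2 of Appendix A follow the classical two-block argument (cf. [5]–[7]).

Section II records the properties of the objective that we need, and Section III describes the algorithms. Section IV states the convergence results, and Section V gives the counterexamples. Section VI concludes. The main proofs are in the appendices.

## II. Learning Formulations and Properties

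Alongside (P0), we treat the penalized problem of [1], with weights $\eta_i>0$:

$$
(\mathrm{P1})\quad \min_{W,X}\ \|WY-X\|_F^2+\lambda v(W)+\sum_{i=1}^N\eta_i^2\|X_i\|_0 .
$$

Both problems minimize a function of the form

$$
g(W,X)=\|WY-X\|_F^2+\lambda v(W)+\psi(X). \tag{1}
$$

For (P0), $\psi$ is $0$ on the feasible set and $+\infty$ elsewhere. For (P1), $\psi$ is the penalty. We set $v(W)=+\infty$ for singular $W$. We write $\langle A,B\rangle=\operatorname{tr}(AB^T)$ and $\|A\|_\infty=\max_{j,i}|A_{ji}|$.

We use two properties of $g$. First, $v(W)$ is the sum of $\xi\omega^2-\log\omega$ over the singular values $\omega$ of $W$. This scalar function tends to $+\infty$ at $0$ and at $\infty$, and is least at $\omega=1/\sqrt{2\xi}$. Hence $v$ is bounded below, and its sublevel sets are compact sets of nonsingular matrices. Moreover, $\nabla v(W)=2\xi W-W^{-T}$ vanishes only if $W^TW=I/(2\xi)$, so every stationary point of $v$ is a global minimizer of $v$.

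Second, $W$ and $X$ interact in (1) only through the bilinear term $-2\langle WY,X\rangle$. Therefore, with values in $(-\infty,+\infty]$,

$$
\begin{aligned}
&g(W+dW,X+\Delta X)+g(W,X)\\
&\qquad=g(W+dW,X)+g(W,X+\Delta X)-2\langle dW\,Y,\Delta X\rangle .
\end{aligned}\tag{2}
$$

## III. Transform Learning Algorithm

Algorithms A1 and A2 of [1] address (P0) and (P1), respectively. They start from any $(W^0,X^0)$. Iteration $k\ge1$ computes $W^k$ from $X^{k-1}$ by a transform update, and then $X^k$ from $W^k$ by sparse coding.

### A. Sparse Coding Step

This step minimizes $g(W,\cdot)$. Once a support is chosen, it is optimal to copy $WY$ on it, and each discarded entry costs its square.

For (P0), the minimizers therefore keep $s$ entries of largest magnitude in each column of $WY$. For (P1), they keep the entries of $WY_i$ with magnitude above $\eta_i$ and discard those with magnitude below $\eta_i$. Our results hold however ties are resolved.

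### B. Transform Update Step

The following formula is from [1]. We derive it from Hadamard's inequality, which bounds $|\det H|$ by the product of the Euclidean norms of the rows of $H$.

**Proposition 1.** *Let $L=(YY^T+\lambda\xi I)^{1/2}$, and let $L^{-1}YX^T=Q\Sigma R^T$ be a full singular value decomposition. Then $\|WY-X\|_F^2+\lambda v(W)$ is minimized by*

$$
\hat W=\tfrac12R\left(\Sigma+(\Sigma^2+2\lambda I)^{1/2}\right)Q^TL^{-1}. \tag{3}
$$

*The minimizer is unique if $YX^T$ is nonsingular.*

*Proof:* Write $W=RHQ^TL^{-1}$. Let $r_j$ be the row norms of $H$, and $\sigma_j$ the diagonal entries of $\Sigma$. Up to a constant, the cost is

$$
\|H\|_F^2-2\operatorname{tr}(H\Sigma)-\lambda\log|\det H|\ \ge\ \sum_j\left(r_j^2-2\sigma_jr_j-\lambda\log r_j\right).
$$

Equality holds for $H=\operatorname{diag}(r_j)$, and only then if all $\sigma_j>0$. The $j$th summand has the unique minimizer $r_j=\frac12\big(\sigma_j+(\sigma_j^2+2\lambda)^{1/2}\big)$. ∎

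Fixed points are understood as in [1, proof of Lemma 7], where a variable that is already optimal is left unchanged. Thus $(W,X)$ is a *fixed point* when

$$
g(W,X)\le g(W',X)\quad\text{and}\quad g(W,X)\le g(W,X')\qquad\forall\,W',X'. \tag{4}
$$

## IV. Main Convergence Results

### A. Result for Problem (P0)

Let $\phi_s(h)$ be the $s$th largest magnitude among the entries of a vector $h$. For a pair $(W,X)$, two regions of perturbations $\Delta X$ are defined in [1]:

- **R1:** $\langle WY-X,\Delta X\rangle\le0$.
- **R2:** $\|\Delta X\|_\infty<\min_i\{\phi_s(WY_i):\|WY_i\|_0>s\}$, where $\min\emptyset=+\infty$.

Let $g^*$ be the limit of the objective values. Theorem 1 of [1] makes the following claim about every accumulation point $(W,X)$.

**Claim (L).** There is $\epsilon'>0$ such that

$$
g(W+dW,X+\Delta X)\ge g^* \tag{5}
$$

whenever $\|dW\|_F\le\epsilon'$ and $\Delta X\in\mathrm{R1}\cup\mathrm{R2}$.

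The proof in [1] relies on its Lemma 8, which says that $f(G)=\operatorname{tr}G-\log|\det(I+G)|$ has a strict local minimum at $0$. However, the standard expansion (see, e.g., [9]) is

$$
f(G)=\tfrac12\operatorname{tr}(G^2)+O(\|G\|_F^3), \tag{6}
$$

and $\operatorname{tr}(G^2)$ is indefinite for $n\ge2$. For example, $G=\left(\begin{smallmatrix}0&t\\-t&0\end{smallmatrix}\right)$ gives $f(G)=-\log(1+t^2)$. Section V shows that Claim (L) itself is false. The corrected theorem is as follows.

**Theorem 1.** *For any data and any initialization of Algorithm A1, the values $g(W^k,X^k)$ are nonincreasing and have a finite limit $g^*$. The iterates are bounded, and every accumulation point $(W,X)$ is a fixed point with $g(W,X)=g^*$. For every $dW\in\mathbb R^{n\times n}$ and every $\Delta X\in\mathrm{R1}\cup\mathrm{R2}$,*

$$
g(W+dW,X+\Delta X)\ \ge\ g^*+\|\Delta X\|_F^2-2\langle dW\,Y,\Delta X\rangle . \tag{7}
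$$

*If $\|WY_i\|_0\le s$ for all $i$, then $(W,X)$ is a global minimizer of $g$.*

Theorem 1 contains every assertion of [1, Theorem 1] other than Claim (L). Its last sentence is stronger than the original, which restricts $dW$ to be small. The proof is in Appendix A.

**Corollary 1.** *Let $(W,X)$ be an accumulation point of A1, and let $\Delta X\in\mathrm{R1}\cup\mathrm{R2}$.*

*(a) Inequality (5) holds if $\Delta X=0$, or if $\|dW\,Y\|_F\le\frac12\|\Delta X\|_F$.*

*(b) For every $dW$, we have $g(W+dW,X+\Delta X)\ge g^*-\|dW\,Y\|_F^2$.*

*Proof:* The case $\Delta X=0$ is (4). For the rest of (a), apply the Cauchy–Schwarz inequality in (7). For (b), complete the square in (7). ∎

By (a), Claim (L) becomes true once $\epsilon'$ may depend on $\Delta X$. By (b), it also holds for all $dW$ up to a quadratic error.

### B. Result for Penalized Problem (P1)

**Theorem 2.** *For any data and any initialization of Algorithm A2, the objective values are nonincreasing and have a finite limit $g^*$. The iterates are bounded, and every accumulation point $(W,X)$ is a fixed point with $g(W,X)=g^*$. Inequality (7), and hence both conclusions of Corollary 1, hold whenever $\|\Delta X\|_\infty<\min_i\eta_i/2$.*

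The region for $\Delta X$ is the one in [1, Theorem 2]. The proof is in Appendix B.

### C. When the Original Conclusion Holds

The next result is not needed for Theorems 1 and 2. It identifies the directions in which a radius independent of $\Delta X$ is available.

For an accumulation point $(W,X)$ of A1, put $\Omega=\{(j,i):X_{ji}=0,\ \|X_i\|_0=s\}$. Let $P_\Omega$ set all entries outside $\Omega$ to zero, and define

$$
q(D)=\|P_\Omega(DY)\|_F^2+\lambda\xi\|D\|_F^2+\tfrac\lambda2\operatorname{tr}\big((W^{-1}D)^2\big).
$$

**Proposition 2.** *(a) Let $K$ be a closed cone of matrices with $q>0$ on $K\setminus\{0\}$. Then there is $\epsilon'>0$ such that (5) holds for all $dW\in K$ with $\|dW\|_F\le\epsilon'$ and all $\Delta X\in\mathrm{R1}\cup\mathrm{R2}$.*

*(b) If every column of $X$ has exactly $s$ nonzeros and $q(D)<0$ for some $D$, then Claim (L) fails at $(W,X)$.*

In particular, Claim (L) holds in full at $(W,X)$ when $q$ is positive definite. With no extra hypothesis, it holds on the cone $\operatorname{tr}((W^{-1}dW)^2)\ge0$. The proof is in Appendix C.

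## V. Counterexamples

Let $m\ge2$, $n=m+1$, $a=1.1$ and $\xi=1/2$. With $\mathbf 1\in\mathbb R^m$ the all-ones vector, take

$$
Y=\begin{pmatrix}a&a&0\\ \mathbf 1&-\mathbf 1&aI_m\end{pmatrix}\in\mathbb R^{n\times(n+1)}. \tag{8}
$$

Put $\rho=\sqrt{\lambda/(\lambda+4m)}$, and assume that

$$
2m\rho^2>3a^2. \tag{9}
$$

This holds whenever $\lambda\ge100m$, since then $\rho>0.98$ and $2m\rho^2>3.84>3.63$.

**Theorem 3.** *Assume (9). Run A1 with $s=1$ on the data (8), starting from $W^0=I$ and its sparse code.*

*(a) Every update is unique, and no accumulation point $(W,X)$ is a local minimizer. Specifically, (5) fails for arbitrarily small $dW$ and arbitrarily small $\Delta X\in\mathrm{R1}\cap\mathrm{R2}$.*

*(b) If $\lambda\ge100m$, then A2 with all $\eta_i=1.05$ has the same iterates, and (5) fails for (P1) along the same perturbations.*

*(c) The factor $\frac12$ in Corollary 1(a) cannot be replaced by a larger absolute constant. The coefficient $1$ of $\|dW\,Y\|_F^2$ in Corollary 1(b) cannot be replaced by a smaller one.*

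The proof is in Appendix D. A smallest member of the family is

$$
Y=\begin{pmatrix}1.1&1.1&0&0\\1&-1&1.1&0\\1&-1&0&1.1\end{pmatrix},\qquad s=1,\quad\lambda=200,\quad\xi=\tfrac12 .
$$

In the first two signals, the first coordinate is the largest, but the other coordinates together carry more energy. Rotating the transform moves some of that energy into the retained coordinate and leaves $v$ unchanged. The gain is realized only if $X$ moves at the same time, so neither step of the algorithm detects it.

The failure does not depend on heavy regularization. Under the normalization $\lambda=\lambda_0\|Y\|_F^2$ of [1], the bound $\|Y\|_F^2\ge2m$ gives $\rho^2\ge\lambda_0/(\lambda_0+2)$. So (9) holds for any $\lambda_0>0$ once $m$ is large. Also, multiplying $W$ and $X$ by $\sqrt{2\xi}$ converts (P0) with parameters $(\lambda,\xi)$ into (P0) with parameters $(2\xi\lambda,1/2)$. Counterexamples therefore exist for all $\lambda_0,\xi>0$.

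## VI. Conclusions

Every accumulation point of alternating transform learning is globally optimal in each variable separately, but it need not be a joint local minimizer. Identity (2) turns the separate optimality into a joint bound with optimal constants. The original conclusion of [1] holds when the limiting transform sparsifies the data exactly, or when the form $q$ is positive definite. Our counterexamples use symmetric data and a symmetric initialization, and they leave open whether local optimality holds for almost every initialization.

## Appendix A: Main Convergence Proof

Write $g^k=g(W^k,X^k)$.

**Step 1: Descent and boundedness.** Both updates are exact minimizations, so $g^k$ is nonincreasing. Since $g^1$ is finite and $g\ge\lambda\min v$, the limit $g^*$ is finite. For $k\ge1$ we have $\lambda v(W^k)\le g^1$, so the $W^k$ lie in a compact set of nonsingular matrices. Thresholding gives $\|X^k\|_F\le\|W^kY\|_F$, so the $X^k$ are bounded too.

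**Step 2: Accumulation points.** For $k\ge1$ and all $W',X'$, exactness of the updates gives

$$
g^*\le g^{k+1}\le g(W^{k+1},X^k)\le g(W',X^k),\qquad g^*\le g^k\le g(W^k,X'). \tag{10}
$$

Take a subsequence converging to $(W,X)$. Along it, $v(W^k)\to v(W)$ because $W$ is nonsingular. Also $\psi(X^k)\to\psi(X)$, because the feasible set is closed. Hence $g(W,X)=g^*$, and passing to the limit in (10) gives (4).

**Step 3: Joint perturbations.** Let $E=WY-X$. Expanding the square,

$$
g(W,X+\Delta X)=g^*+\|\Delta X\|_F^2+\big[\psi(X+\Delta X)-\psi(X)-2\langle E,\Delta X\rangle\big]. \tag{11}
$$

We claim that the bracket is nonnegative on $\mathrm{R1}\cup\mathrm{R2}$. This is immediate if $X+\Delta X$ is infeasible or $\Delta X\in\mathrm{R1}$. So let $X+\Delta X$ be feasible with $\Delta X\in\mathrm{R2}$. By (4), $X_i$ keeps $s$ largest entries of $WY_i$.

- If $\|WY_i\|_0\le s$, then $E_i=0$.
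- Otherwise $X_i$ has $s$ nonzero entries, each of magnitude greater than $\|\Delta X\|_\infty$. They remain nonzero in $X_i+\Delta X_i$. Feasibility then confines $\Delta X_i$ to the support of $X_i$, where $E_i$ vanishes.

Thus $\langle E,\Delta X\rangle=0$, which proves the claim.

We now have $g(W,X+\Delta X)\ge g^*+\|\Delta X\|_F^2$. By (4), we also have $g(W+dW,X)\ge g^*$. Substituting both bounds into (2) gives (7).

**Step 4: The exactly sparse case.** If $\|WY_i\|_0\le s$ for all $i$, then $E=0$. Since $W$ minimizes $g(\cdot,X)$,

$$
0=2EY^T+\lambda\nabla v(W)=\lambda\nabla v(W).
$$

By Section II, $W$ minimizes $v$. Hence $g(W,X)=\lambda\min v$, which is a lower bound for $g$. ∎

## Appendix B: Modifications for Theorem 2

Steps 1–3 apply to (P1) once two facts about $\psi$ are checked.

In Step 2 we need $\psi(X^k)\to\psi(X)$. For $k\ge1$, each entry of $X^k_i$ is zero or has magnitude at least $\eta_i$. Along the convergent subsequence, the support of $X^k$ is therefore eventually that of $X$.

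In Step 3 we need the bracket in (11) to be nonnegative when $\|\Delta X\|_\infty<\min_i\eta_i/2$. The bracket is a sum over entries, and $X$ minimizes $g(W,\cdot)$ by (4).

- If $X_{ji}\ne0$, then $E_{ji}=0$ and $|X_{ji}|\ge\eta_i$. The entry stays nonzero and contributes $0$.
- If $X_{ji}=0$, then $|E_{ji}|\le\eta_i$. The entry contributes $0$ if $\Delta X_{ji}=0$, and $\eta_i^2-2E_{ji}\Delta X_{ji}\ge0$ otherwise. ∎

## Appendix C: Proof of Proposition 2

Define $F(W')=\|P_\Omega(W'Y)\|_F^2+\lambda v(W')$. Since $X$ is an optimal sparse code for $W$, we have $E=WY-X=P_\Omega(WY)$. Hence $F(W)=g^*$, and $\nabla F(W)=2EY^T+\lambda\nabla v(W)=0$ by (4). Expansion (6) then gives

$$
F(W+D)=g^*+q(D)+O(\|D\|_F^3). \tag{12}
$$

(a) By compactness, $q(D)\ge c\|D\|_F^2$ on $K$ for some $c>0$. Fix $r>0$ no larger than the magnitude of any nonzero entry of $X$. Choose $\epsilon'$ so that every $dW\in K$ with $\|dW\|_F\le\epsilon'$ satisfies $F(W+dW)\ge g^*$ and $\|dW\,Y\|_F\le r/2$.

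If $\|\Delta X\|_F\ge r$, then Corollary 1(a) gives (5). If $\|\Delta X\|_F<r$, the nonzero entries of $X$ remain nonzero, so $X+\Delta X$ either is infeasible or vanishes on $\Omega$. In both cases $g(W+dW,X+\Delta X)\ge F(W+dW)\ge g^*$.

(b) Take $dW=tD$ and $\Delta X=t(DY-P_\Omega(DY))$. This $\Delta X$ vanishes off the support of $X$, so it preserves feasibility and lies in R1. The perturbed objective equals $F(W+tD)$. By (12), this is less than $g^*$ for small $t\ne0$. ∎

## Appendix D: Proof of Theorem 3

**Step 1: An invariant family.** Let $\Pi=\mathbf 1\mathbf 1^T/m$, and consider the transforms

$$
W=\operatorname{diag}(1,B),\qquad B=\beta\Pi+\gamma(I-\Pi),\qquad\beta,\gamma\in[\rho,1]. \tag{13}
$$

They include $W^0=I$. The diagonal entries of $B$ equal $d=(\beta+(m-1)\gamma)/m\in[\rho,1]$. Its other entries equal $(\beta-\gamma)/m$, which is smaller than $d$ in magnitude. Since also $\beta<a$, the sparse code is unique:

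$$
WY=\begin{pmatrix}a&a&0\\ \beta\mathbf 1&-\beta\mathbf 1&aB\end{pmatrix},\qquad
X=\begin{pmatrix}a&a&0\\0&0&adI\end{pmatrix}. \tag{14}
$$

The next transform is determined by

$$
YY^T=\operatorname{diag}(2a^2,\ a^2I+2m\Pi),\qquad YX^T=\operatorname{diag}(2a^2,\ a^2dI).
$$

Both matrices are positive definite. Both act as scalars on each of three orthogonal subspaces: the span of the first coordinate vector $e_1$, the span of $u=(0,\mathbf 1^T)^T/\sqrt m$, and the orthogonal complement of these two.

The update is therefore unique, and we may take $Q=R$ in (3) to be a common eigenbasis. On a subspace where $YY^T$ acts as $p$ and $YX^T$ acts as $\tau$, formula (3) acts as the unique positive root of

$$
\chi(w)=pw^2-\tau w-\tfrac\lambda2(1-w^2).
$$

On the first subspace $p=\tau$, so the root is $1$. On the other two, $\tau=a^2d$ and $a^2\le p\le a^2+2m$. Since $\frac\lambda2(1-\rho^2)=2m\rho^2$, we get

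$$
\chi(\rho)\le a^2\rho(\rho-d)\le0,\qquad\chi(1)=p-\tau\ge0 .
$$

These roots thus lie in $[\rho,1]$, and the new transform again has the form (13). The pairs $(W,X)$ described by (13) and (14) form a compact set, so every accumulation point has this form as well.

**Step 2: A descent curve.** Fix an accumulation point $(W,X)$. Put $Z=WY$ and $b=\beta\sqrt m$. Let $A_\theta$ be the rotation that fixes $\{e_1,u\}^\perp$ and satisfies

$$
A_\theta e_1=\cos\theta\,e_1-\sin\theta\,u,\qquad A_\theta u=\sin\theta\,e_1+\cos\theta\,u .
$$

Let $X_\theta$ agree with $A_\theta Z$ on the support of $X$ and vanish elsewhere. Rotation preserves both $v(W)$ and $\|Z\|_F$, so

$$
g(A_\theta W,X_\theta)-g^*=\|X\|_F^2-\|X_\theta\|_F^2 .
$$

The first two columns of $Z$ are $ae_1\pm bu$, so their retained entries become $a\cos\theta\pm b\sin\theta$. Each of the other $m$ columns $z$ has $e_1^Tz=0$ and $u^Tz=a\beta/\sqrt m$. Its retained entry becomes $ad-a\beta(1-\cos\theta)/m$. Summing the squares gives

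$$
g(A_\theta W,X_\theta)-g^*=-\delta\theta^2+O(\theta^4),\qquad\delta=2b^2-2a^2-a^2\beta d. \tag{15}
$$

By (9), $\delta\ge2m\rho^2-3a^2>0$.

The perturbations $dW=(A_\theta-I)W$ and $\Delta X=X_\theta-X$ tend to zero with $\theta$. Moreover, $\Delta X$ and $WY-X$ have disjoint supports. So $\Delta X$ lies in R1, and it lies in R2 for small $\theta$. This proves (a).

**Step 3: The penalized problem.** Let $\lambda\ge100m$. The retained entries in (14) are at least $a\rho>1.05$, and the discarded ones have magnitude at most $1$. Thresholding at $1.05$ therefore gives the same codes, and hence the same iterates. For small $\theta$, $X_\theta$ has the same support as $X$, so the penalty is unchanged and (15) still holds. This proves (b).

**Step 4: Sharpness.** Keep $dW=(A_\theta-I)W$, and take $\Delta X=t(X_\theta-X)\in\mathrm{R1}$ with $0<t<2$. The residual $A_\theta Z-X_\theta$ vanishes on the support of $X$, so

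$$
g(W+dW,X+\Delta X)=g(A_\theta W,X_\theta)+(1-t)^2\|X_\theta-X\|_F^2 .
$$

The entries computed in Step 2 give

$$
\|X_\theta-X\|_F^2=2b^2\theta^2+O(\theta^4),\qquad
\|dW\,Y\|_F^2=(2b^2+2a^2+a^2\beta^2)\theta^2+O(\theta^4).
$$

Set $\lambda=100m$. Let $\theta\to0$ and then $m\to\infty$, so that $b\to\infty$. Together with (15), this yields

$$
\frac{g(W+dW,X+\Delta X)-g^*}{\|dW\,Y\|_F^2}\to-t(2-t),\qquad
\frac{\|dW\,Y\|_F}{\|\Delta X\|_F}\to\frac1t .
$$

The choice $t=1$ shows that the coefficient in Corollary 1(b) is optimal. Taking $t$ close to $2$ shows the same for the factor in Corollary 1(a). This proves (c). ∎
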